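# A short proof of convergence for LMI relaxations of polynomial matrix inequalities

Claude

*Autonomous unpublished manuscript*

***Abstract*— Henrion and Lasserre showed that their linear matrix inequality (LMI) relaxations of a polynomial matrix inequality (PMI) problem converge to the global optimum, provided that some polynomial with a sum-of-squares certificate of nonnegativity on the feasible set has a compact nonnegativity set. We give a short proof under the same assumption. One identity shows that a polynomial can be set equal to its best certified lower bound without creating a contradiction. Applying it to the objective and then to each coordinate produces a global minimizer. The only result quoted is the Krivine–Stengle Positivstellensatz, and it is not needed if the problem includes a ball constraint. For a nonconstant constraint matrix, we also prove the rank test for global optimality by linear algebra alone.**

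***Index Terms*— Polynomial matrix, nonconvex optimization, sums of squares, quadratic module, Positivstellensatz**

## I. INTRODUCTION

Static output feedback and many other control design problems amount to minimizing a polynomial subject to a *polynomial matrix inequality* (PMI). Henrion and Lasserre [6] extended the moment approach of [12] to these non-convex problems. Their main theorem [6, Theorem 2.2] states that, under a compactness assumption, a hierarchy of *linear matrix inequality* (LMI) relaxations converges to the global optimum. Its proof quotes a representation theorem of Hol and Scherer [7] and Kojima [10], who approximate a matrix multiplier by polynomials and then apply Putinar's Positivstellensatz [18].

The difficulty thus lies in Putinar's theorem and its matrix version. The known proofs are of three kinds:

- *Functional-analytic proofs* separate a polynomial from a convex cone and then study the separating functional, using the spectral theorem [18] or the Krein–Milman theorem and pure states [4], [9].
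- *Constructive proofs* [2], [20] combine Pólya's theorem with estimates on polynomial penalty functions.
- *Algebraic proofs* go back to Jacobi [8]. Marshall's version [16, Theorem 5.4.4], also presented by Laurent [14], is the simplest earlier proof that we know and the closest to ours. It takes a maximal proper quadratic module by Zorn's lemma, shows that this module contains $g$ or $-g$ for every $g$, and obtains a real point from it by Dedekind cuts. This gives a certificate with a sum-of-squares multiplier, which a descent identity then removes.

In this paper we show that the last of these steps can replace all the others. Our key identity is a variant of Marshall's. The new observation is that its multiplier may be an *arbitrary* polynomial, and that the identity then allows one to add an *equation* to the problem. After $n+1$ equations have been added, where $n$ is the number of variables, a single point remains, and it is a global minimizer. No maximal object, separation theorem, measure or approximation theorem is used, and the matrix constraint is only evaluated at that point.

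As in the earlier proofs, the compactness assumption is first converted into an algebraic bound. For this we follow Berr and Wörmann [3] and quote the Krivine–Stengle Positivstellensatz. Some input of this kind is unavoidable, because the theorem implies Artin's solution of Hilbert's 17th problem (Remark 2.6).

The paper is organized as follows. Section II proves the convergence theorem and illustrates the proof on an example. Section III proves the companion rank test [6, Theorem 2.4] without the flat extension theorem.

## II. CONVERGENCE OF THE LMI RELAXATIONS

We first recall the problem and its relaxations. Two known lemmas then turn the compactness assumption into a usable form. The new argument occupies Sections II-D and II-E.

### A. PMI optimization

Let $\mathcal P=\mathbb R[x_1,\dots,x_n]$, and let $\mathcal P_k$ be the subspace of polynomials of degree at most $k$. Given $f\in\mathcal P$ and a symmetric $m\times m$ matrix $G$ with entries in $\mathcal P$, consider

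$$f^\star=\inf_{x\in\mathcal K}f(x),\qquad \mathcal K=\{x\in\mathbb R^n: G(x)\succeq0\}. \tag{1}$$

We use the conventions $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Let $d=\lceil(\deg G)/2\rceil$. For $k\ge\max\{d,(\deg f)/2\}$, let $\mathcal Q_k\subset\mathcal P_{2k}$ be the set of finite sums

$$\sum_i h_i^2+\sum_j v_j^TGv_j,\qquad h_i\in\mathcal P_k,\quad v_j\in\mathcal P_{k-d}^m,$$

and let $\mathcal Q=\bigcup_k\mathcal Q_k$. In the notation of [6], $\mathcal Q$ consists of the polynomials $p_0+\langle R,G\rangle$, where $p_0=\sum_i h_i^2$ and $R=\sum_jv_jv_j^T$ are sums of squares (s.o.s.) and $\langle R,G\rangle=\operatorname{trace}(RG)$. Every element of $\mathcal Q$ is nonnegative on $\mathcal K$.

### B. Moment and localizing matrices

A vector $y=(y_\alpha)_{|\alpha|\le2k}$ defines a linear functional on $\mathcal P_{2k}$ by $L_y(x^\alpha)=y_\alpha$. In the monomial bases, the *moment matrix* $M_k(y)$ represents the quadratic form $h\mapsto L_y(h^2)$ on $\mathcal P_k$. The *localizing matrix* $M_{k-d}(Gy)$ represents the form $v\mapsto L_y(v^TGv)$ on $\mathcal P_{k-d}^m$. The two relaxations of order $k$ are

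$$f^{(k)}=\inf\{L_y(f):\ y_0=1,\ M_k(y)\succeq0,\ M_{k-d}(Gy)\succeq0\}, \tag{2}$$

$$\lambda^{(k)}=\sup\{\lambda\in\mathbb R:\ f-\lambda\in\mathcal Q_k\}. \tag{3}$$

The LMI constraints in (2) say exactly that $L_y\ge0$ on $\mathcal Q_k$. Applying $L_y$ to $f-\lambda$ gives $\lambda^{(k)}\le f^{(k)}$. Evaluation at a point of $\mathcal K$ is feasible in (2), so $f^{(k)}\le f^\star$. Both sequences are nondecreasing because $\mathcal Q_k\subset\mathcal Q_{k+1}$. In summary,

$$\lambda^{(k)}\le f^{(k)}\le f^\star,\qquad \lambda^{(k)}\uparrow\lambda^\star:=\sup\{\lambda\in\mathbb R: f-\lambda\in\mathcal Q\}. \tag{4}$$

Convergence therefore reduces to the inequality $f^\star\le\lambda^\star$.

### C. Quadratic modules

A *quadratic module* is a set $\mathcal M\subset\mathcal P$ that contains $1$ and is closed under addition and under multiplication by squares. The set $\mathcal Q$ is an example. Write $g\le_{\mathcal M}h$ when $h-g\in\mathcal M$. Such inequalities can be chained, added, and multiplied by s.o.s. polynomials, including nonnegative constants. The module $\mathcal M$ is called

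- *proper* if $-1\notin\mathcal M$, or equivalently if it contains no negative constant;
- *Archimedean* if every $g\in\mathcal P$ satisfies $g\le_{\mathcal M}c$ for some real $c>0$.

The first lemma is standard; see [16].

*Lemma 2.1:* A quadratic module $\mathcal M$ that contains $N-\|x\|^2$ for some real $N>0$ is Archimedean.

*Proof:* Consider the polynomials $g$ such that $g^2\le_{\mathcal M}c$ for some real $c>0$. They include the constants and the variables $x_i$. They are closed under sums and products, because $g^2\le_{\mathcal M}c$ and $h^2\le_{\mathcal M}c'$ give

$$(g+h)^2\le_{\mathcal M}2g^2+2h^2\le_{\mathcal M}2c+2c',\qquad (gh)^2\le_{\mathcal M}ch^2\le_{\mathcal M}cc'.$$

Hence every $g\in\mathcal P$ has such a bound, and $2g\le_{\mathcal M}g^2+1\le_{\mathcal M}c+1$. ■

The only result we quote is the following case of the Positivstellensatz of Krivine [11] and Stengle [21]; see also [16, Chapter 2]. *If $g_1,g_2\in\mathcal P$ and no point of $\mathbb R^n$ satisfies both $g_1\ge0$ and $g_2\ge0$, then there are s.o.s. polynomials $\sigma_0,\dots,\sigma_3$ such that*

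$$-1=\sigma_0+\sigma_1g_1+\sigma_2g_2+\sigma_3g_1g_2. \tag{5}$$

The next lemma is due to Schmüdgen [19]. Its proof is a rearrangement of Wörmann's argument [3]; see also [2, Lemma 9].

*Lemma 2.2:* If a quadratic module $\mathcal M$ contains a polynomial $p$ such that $\{x: p(x)\ge0\}$ is compact, then $\mathcal M$ is Archimedean.

*Proof:* Let $r=\|x\|^2$, and choose $N>0$ such that $r<N$ wherever $p\ge0$. With $g_1=p$ and $g_2=r-N$, identity (5) reads

$$u:=1+\sigma_0+\sigma_1p=(\sigma_2+\sigma_3p)(N-r).$$

The first expression gives $1\le_{\mathcal M}u$, and the second gives $u(N-r)\in\mathcal M$. Hence $\{g\in\mathcal P: ug\in\mathcal M\}$ is a quadratic module containing $N-r$. By Lemma 2.1 it contains $c-u$ for some real $c>0$. Then

$$c(c-u)=u(c-u)+(c-u)^2\in\mathcal M,$$

so $u\le_{\mathcal M}c$. Since $r$ is s.o.s., we obtain $r\le_{\mathcal M}ur\le_{\mathcal M}Nu\le_{\mathcal M}Nc$, and Lemma 2.1 applies to $\mathcal M$. ■

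### D. Adding an equation

Imposing the equation $g=\lambda$ means replacing $\mathcal M$ by $\mathcal M+(g-\lambda)\mathcal P$. This is a quadratic module containing $\mathcal M$, so it is Archimedean whenever $\mathcal M$ is. For the right value of $\lambda$ it also remains proper.

*Lemma 2.3:* Let $\mathcal M$ be a proper Archimedean quadratic module, and let $g\in\mathcal P$. Then

$$\lambda=\sup\{t\in\mathbb R: g-t\in\mathcal M\}$$

is finite, and $\mathcal M+(g-\lambda)\mathcal P$ is proper.

*Proof:* There are constants with $-c_1\le_{\mathcal M}g\le_{\mathcal M}c_2$. Since $\mathcal M$ is proper, $-c_1\le\lambda\le c_2$. Replacing $g$ by $g-\lambda$, we may assume that $\lambda=0$. Then $g+\epsilon\in\mathcal M$ for every $\epsilon>0$.

Suppose that $-1\in\mathcal M+g\mathcal P$, that is, $gh-1\in\mathcal M$ for some $h\in\mathcal P$. Choose $c>0$ with $gh^2\le_{\mathcal M}c$, and then $c'>0$ with $(c-h)^2\le_{\mathcal M}c'$. With $\epsilon=c/(2c')$ we have

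$$c^2g-\frac c2=(c-h)^2(g+\epsilon)+2c\,(gh-1)+(c-gh^2)+\epsilon\,\big(c'-(c-h)^2\big). \tag{6}$$

All four terms on the right belong to $\mathcal M$. Hence $g-1/(2c)\in\mathcal M$, which contradicts $\lambda=0$. ■

### E. Convergence

We can now prove [6, Theorem 2.2].

*Theorem 2.4:* Assume that

- $p=p_0+\langle R,G\rangle$, where the polynomial $p_0$ and the polynomial matrix $R$ are s.o.s., and
- the set $\{x\in\mathbb R^n: p(x)\ge0\}$ is compact.

Then $f^{(k)}\uparrow f^\star$ and $\lambda^{(k)}\uparrow f^\star$ as $k\to\infty$.

*Proof:* By (4) it suffices to show that $f^\star\le\lambda^\star$. By Lemma 2.2, $\mathcal Q$ is Archimedean, so $\lambda^\star>-\infty$. If $\mathcal Q$ is not proper, then it contains every constant, so $\lambda^\star=+\infty$ and we are done.

Otherwise, apply Lemma 2.3 successively to $f,x_1,\dots,x_n$, each time in the module just obtained. The first value is $\lambda^\star$; call the others $a_1,\dots,a_n$. The resulting module

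$$\mathcal M=\mathcal Q+(f-\lambda^\star)\mathcal P+(x_1-a_1)\mathcal P+\dots+(x_n-a_n)\mathcal P$$

is proper. Put $a=(a_1,\dots,a_n)$. For any $q\in\mathcal M$, the polynomial $q(a)-q$ vanishes at $a$, so it belongs to $\sum_i(x_i-a_i)\mathcal P\subset\mathcal M$. Adding $q$ shows that the constant $q(a)$ belongs to $\mathcal M$. Therefore

$$q(a)\ge0\qquad\text{for all }q\in\mathcal M. \tag{7}$$

Taking $q=v^TGv$ with $v\in\mathbb R^m$ arbitrary gives $G(a)\succeq0$. Taking $q=\lambda^\star-f$ gives $f(a)\le\lambda^\star$. Hence $f^\star\le f(a)\le\lambda^\star$. ■

*Remark 2.5:* In [6] the s.o.s. relaxation is displayed with the degree bound on $\langle R,G\rangle$ rather than on $R$. The corresponding cones increase with $k$ and lie between $\mathcal Q_k$ and $\mathcal Q$. Their values thus lie between $\lambda^{(k)}$ and $f^\star$, and they too increase to $f^\star$.

*Remark 2.6:* If $G$ has a diagonal entry $\rho^2-\|x\|^2$ with $\rho>0$, as in [6, Remark 2.3], then Lemma 2.1 applies directly to $\mathcal Q$. In that case the proof consists of Lemmas 2.1 and 2.3 and the argument above, and it quotes nothing.

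Under the general assumption, however, any proof must contain Artin's theorem [1]. Indeed, let $q\in\mathcal P$ be nonzero and nonnegative on $\mathbb R^n$. Introduce a variable $t$ and take

$$m=1,\qquad p=G=1-\|x\|^2-t^2-t^4q(x),\qquad f=t.$$

Theorem 2.4 gives $t-\lambda=\sigma_0+\sigma_1G$ for some real $\lambda$ and some s.o.s. $\sigma_0,\sigma_1$. Here $\sigma_1\ne0$, since $t-\lambda$ is not s.o.s. The leading terms in $t$ of $\sigma_0$ and $\sigma_1G$ must therefore cancel. This gives $\tau_0=\tau_1q$, where $\tau_i$ is the leading coefficient of $\sigma_i$ in $t$, a nonzero s.o.s. polynomial in $x$. Thus $q=\tau_0\tau_1/\tau_1^2$ is a sum of squares of rational functions.

### F. Example

Take the problem of [6, Section II-E], in which

$$f=-x_1^2-x_2^2,\qquad G=\begin{bmatrix}1-4x_1x_2&x_1\\x_1&4-x_1^2-x_2^2\end{bmatrix}.$$

The proof of Theorem 2.4 runs as follows.

*1) Objective:* We have $f+4=G_{22}\in\mathcal Q$, and $(0,-2)$ is feasible. So $\lambda^\star=-4$, and we add the equation $G_{22}=0$.

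*2) First coordinate:* With $v=(1,t)^T$ and $t>0$, the enlarged module contains

$$v^TGv+2(x_1+x_2)^2+(2-t^2)G_{22}=9+2tx_1.$$

Letting $t$ grow gives $a_1\ge0$. All elements of this module are nonnegative at $(0,-2)$, so $a_1=0$. We add the equation $x_1=0$.

*3) Second coordinate:* The module now contains $(x_2+2)^2+G_{22}+x_1^2=4(x_2+2)$, and in the same way $a_2=-2$.

The point $a=(0,-2)$ is one of the two global minimizers.

## III. DETECTING GLOBAL OPTIMALITY

In this section we prove the rank test of [6, Theorem 2.4]. The original proof quotes the flat extension theorem of Curto and Fialkow [5] and an interpolation lemma of Laurent [13]. We use instead the known method of commuting multiplication matrices [15], [17], arranged so that Parseval's identity supplies both the points and the interpolation polynomials. No compactness assumption is needed.

*Theorem 3.1:* Let $G$ be nonconstant, so that $d\ge1$. Suppose that an optimal solution $y$ of (2) satisfies

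$$\operatorname{rank}M_k(y)=\operatorname{rank}M_{k-d}(y)=s. \tag{8}$$

Then $y$ is the vector of moments, up to order $2k$, of a probability measure with exactly $s$ atoms, all in $\mathcal K$. Moreover, $f^{(k)}=f^\star$ and every atom is a global minimizer.

*Proof:* Write $L=L_y$. The form $(g,h)\mapsto L(gh)$ is an inner product on the $s$-dimensional quotient of $\mathcal P_k$ by its kernel. By (8), this quotient has an orthonormal basis represented by polynomials $e_1,\dots,e_s\in\mathcal P_{k-d}$. Parseval's identity reads

$$L(gh)=\sum_{l=1}^sL(ge_l)\,L(he_l),\qquad g,h\in\mathcal P_k. \tag{9}$$

Let $A_i$ be the symmetric matrix with entries $L(x_ie_je_l)$. Since $x_ie_j\in\mathcal P_k$, identity (9) shows that the $(j,l)$ entry of $A_iA_{i'}$ is $L(x_ix_{i'}e_je_l)$. So the matrices $A_i$ commute, and after an orthogonal change of the $e_j$ they are all diagonal. Define $z_j\in\mathbb R^n$ by $z_{ji}=(A_i)_{jj}$, and let $w_j=L(e_j)$.

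Taking $h=x_ie_j$ in (9) gives $L(x_ige_j)=z_{ji}L(ge_j)$ for all $g\in\mathcal P_k$. By induction on the degree of a monomial, and then by linearity,

$$L(ge_j)=w_j\,g(z_j),\qquad g\in\mathcal P_k. \tag{10}$$

Every monomial of degree at most $2k$ is a product of two elements of $\mathcal P_k$. Substituting (10) into (9) therefore gives

$$L(q)=\sum_{j=1}^sw_j^2\,q(z_j),\qquad q\in\mathcal P_{2k}. \tag{11}$$

In particular $\sum_jw_j^2=1$. Taking $g=e_l$ in (10) gives $w_je_l(z_j)=\delta_{jl}$, so the weights $w_j^2$ are positive and the points $z_j$ are distinct. For $v\in\mathbb R^m$ we have $e_jv\in\mathcal P_{k-d}^m$, so the localizing constraint and (11) give

$$0\le L(e_j^2\,v^TGv)=v^TG(z_j)v.$$

Thus $z_j\in\mathcal K$. Finally, $f^\star\ge f^{(k)}=\sum_jw_j^2f(z_j)\ge f^\star$, which forces $f^{(k)}=f^\star$ and $f(z_j)=f^\star$ for every $j$. ■

## IV. CONCLUSION

Under the compactness assumption of [6], the convergence of the LMI hierarchy follows from a classical boundedness argument and $n+1$ uses of identity (6). The matrix constraint costs nothing extra, because it is tested only at one point and against constant vectors. With $G$ diagonal, the same argument proves Putinar's theorem: if $f>0$ on the compact set $\mathcal K$, then $\lambda^\star=f^\star>0$, and so $f\in\mathcal Q$.

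The proof gives no rate of convergence, since Lemma 2.3 does not control degrees. For scalar constraints, sharp rates have been announced in [22].
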